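# Redraw or Stall: An Exponential Separation Between Fresh and Reused Features in the Random-Feature Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-feature Newton method (RFN) draws new features at every iteration, but its linear convergence theory applies equally to a single draw that is reused. We ask whether redrawing matters. For kernel logistic regression with small regularization $\lambda$, it changes the iteration count exponentially. With $O(\log(1/\lambda))$ fresh features per iteration, RFN reaches risk $O(\lambda\log^2(1/\lambda))$ in at most $\log(1/\lambda)$ unit steps on every dataset. The earlier analysis asks for order $\lambda^{-2}$ features. With one reused draw, $\Theta(\log^2(1/\lambda))$ features are sufficient and, in the worst case, necessary. Below this threshold, the risk can stay above $\lambda^{\varepsilon}$ for $\lambda^{-1/2+\varepsilon}$ iterations with high probability, under every descent rule with step sizes at most one.

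## I. Introduction

Given labels $y_i\in\{\pm1\}$ and an $n\times n$ Gram matrix $K$, kernel logistic regression minimizes
$$F(w)=\frac1n\sum_{i=1}^n\ell\big(y_i[Kw]_i\big)+\frac\lambda2w^\top Kw,\qquad \ell(x)=\log(1+e^{-x}).\tag{1}$$
The Hessian is $\frac1nKDK+\lambda K$, where $D$ is diagonal with $D_i=\ell''(y_i[Kw]_i)$. Chang and Shahrampour [1] consider composite kernels $K=K_1+\mu I$. Their method, RFN, estimates $K$ by a matrix $\widehat K$ built from $m$ random features [2], and combines the exact gradient with
$$\widehat H=\tfrac1n\widehat KD\widehat K+\lambda\widehat K.\tag{2}$$

### A. Reusing Random Features

The linear rates in [1] follow from a bound on $\|\widehat K-K\|$. This bound does not involve $w$, so the rates hold whether or not the features are redrawn. It also requires order $\lambda^{-2}$ features, whereas the experiments in [1] use $m=300$ and $\lambda=2\cdot10^{-15}$. For such $m$, the quality of (2) depends on $D$, and hence on where the earlier errors have taken the iterate. This leads to the following question.

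**Problem 1.** *When $\lambda$ is small, how many features does RFN need along its own trajectory? Does the answer depend on how often they are redrawn?*

### B. Our Contributions

Let $r=n/\mu$ and $L=\log(1/(\lambda r))$, and suppose that each draw is kept for $h$ iterations.

- We show that $m=O(r^2\min(h,L)\,L\log(2n/\delta))$ features suffice with probability $1-\delta$. RFN then follows the exact unregularized Newton trajectory, margin by margin, down to risk $\widetilde O(\lambda)$. From there it reaches accuracy $\epsilon$ in $\mathrm{poly}(r,L)\log(1/\epsilon)$ iterations (Section III-B).
- We construct an instance on which one reused draw of $m\le cL^2$ features stalls for polynomially many iterations in $1/\lambda$ (Section III-C). The dependence of our bound on $\lambda$ is therefore optimal for reused features.
- On this instance, for $CL\le m=o(L^2)$, redrawing reduces the iteration count from at least $\lambda^{-1/2+o(1)}$ to at most $\log(1/\lambda)$ (Section III-D).

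The longer proofs are in the Appendix.

### C. Related Literature

**– Fresh and Reused Sketches:** For least squares, Lacotte and Pilanci [3] find no clear advantage of refreshed sketches over a fixed preconditioner. For ridge regression, Chowdhury et al. [4] observe an empirical advantage and ask for a proof. Kacham and Woodruff [5] improve the sketch size using refreshed oblivious sketches. Closest to our question, Ma et al. [6] prove that fresh column samples save logarithmic factors over the bounds of [4] and allow residual-aware sampling. These works treat quadratic objectives, where an accurate sketch remains accurate at every iterate. Our separation is nonlinear, and it occurs even though the reused $\widehat K$ is an accurate spectral approximation of $K$.

**– Approximate Newton Methods:** Sketched and sub-sampled Newton methods [7], [8] rest on spectral approximation of the Hessian. Spectral bounds for random features are given in [9], but a relative bound for $K$ does not give a comparable one for $KDK$. Marteau-Ferey et al. [10] obtain logarithmic dependence on the condition number with a different algorithm, which decreases the regularization gradually. We know of no improvement on [1] for RFN itself.

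Our use of independent errors to control each coordinate of a Newton trajectory is in the spirit of stochastic central path methods [11], [12]. Theorem 3 uses the Hessian stability ideas of [13], [14].

## II. RFN with a Holding Period

### A. Notation

We write $\langle\xi,\xi'\rangle=\xi^\top\xi'/n$ and normalize vector norms accordingly, so that $\|\xi\|_1\le\|\xi\|_2\le\|\xi\|_\infty$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Scalar functions act entrywise, and $O(\cdot)$ for vectors refers to $\|\cdot\|_\infty$. The minimum of $F$ is $F^*$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the line search parameters.

### B. Algorithm

Let $z=(\phi(x_1,\omega),\dots,\phi(x_n,\omega))^\top$ be a random feature vector, and let $K_1=\mathbb E[zz^\top]$. A *draw* consists of $m$ independent copies $z^1,\dots,z^m$, and it defines $\widehat K=\frac1m\sum_jz^j(z^j)^\top+\mu I$.

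**Algorithm 1 (RFN with period $h$).** Fix $\beta\in(0,1/2)$ and $\gamma\in(0,1)$, and set $w_0=0$. For $t=0,1,\dots$:

1. If $t\in\{0,h,2h,\dots\}$, make a new independent draw.
2. Compute $p_t=-\widehat H(w_t)^{-1}\nabla F(w_t)$.
3. Set $w_{t+1}=w_t+\alpha_tp_t$, where $\alpha_t$ is the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ with $F(w_t+\alpha p_t)\le F(w_t)+\beta\alpha\,p_t^\top\nabla F(w_t)$.

The algorithm stated in [1] has $h=1$. The case $h=\infty$ reuses a single draw.

### C. The Update in Margin Coordinates

Let $Y=\mathrm{diag}(y)$ and $\nu=\lambda r$, so that $L=\log(1/\nu)$. Define
$$f=YKw,\qquad G=YKY/\mu,\qquad \widehat G=Y\widehat KY/\mu,\qquad A=G\widehat G^{-1}.$$
In terms of the margins $f$, the risk is $\Phi(f)=\langle\mathbf 1,\ell(f)\rangle+\frac\nu2\langle f,G^{-1}f\rangle$. Its negative gradient with respect to $\langle\cdot,\cdot\rangle$ is
$$g=u-\nu G^{-1}f,\qquad u_i=1/(1+e^{f_i}).$$
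We often use $u_i/D_i=1+e^{-f_i}$ and $D_i\le u_i\le\ell(f_i)\le e^{-f_i}$.

Since $\nabla F=-\frac1nKYg$ and $\widehat H=\frac{\mu^2}nY(\widehat GD\widehat G+\nu\widehat G)Y$, the margins evolve by $f^{t+1}=f^t+\alpha_ts^t$, where
$$s=A\big(D+\nu\widehat G^{-1}\big)^{-1}A^\top g.\tag{3}$$

For $\nu=0$ and $\widehat K=K$, unit steps give $f^t=\theta_t\mathbf 1$, where
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+1+e^{-\theta_t}.$$
This is our reference trajectory. For $t\ge1$ we have $\theta_t\ge t+1$, and summing the terms $e^{-\theta_t}$ then gives $\theta_t\le t+2$.

### D. Comparison of Guarantees

Table I shows the dependence on $\lambda$ for fixed $n$, $\mu$ and $\delta$.

**Table I.** Iterations needed to reach risk $O(\lambda L^2)$.

| Schedule | Features per draw | Iterations |
|---|---|---|
| Either, by [1] | $O(\lambda^{-2})$ | $\widetilde O(\lambda^{-2})$ |
| Fresh (Theorem 2) | $O(L)$ | at most $L$ |
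| Reused (Theorem 2) | $O(L^2)$ | at most $L$ |
| Reused (Theorem 5) | $m_0\le m=o(L^2)$ | at least $\lambda^{-1/2+o(1)}$ in the worst case |

## III. Theoretical Results

### A. Expansion of One Step

**Assumption 1.** *The features satisfy $|\phi|\le1$. Moreover, $0<\mu\le n$ and $L\ge2$.*

We adopt this assumption throughout. For $S\in\{G,\widehat G\}$ it gives
$$I\preceq S\preceq2rI,\qquad\|(S-I)\xi\|_\infty\le r\|\xi\|_1,\qquad\|S^{-1}\|_\infty\le2r.\tag{4}$$
The first two bounds hold because $S-I$ is positive semidefinite with entries bounded by $1/\mu$. The third follows from $S^{-1}\xi=\xi-(S-I)S^{-1}\xi$ and $\|S^{-1}\xi\|_2\le\|\xi\|_2$.

We measure the error of a draw by
$$B=G^{-1}(\widehat G-G),\qquad \sigma=n\max_{i,j}|B_{ij}|.$$

**Lemma 1 (One-Step Expansion).** *Let $t\le L$ and $\eta_t=r\nu Le^t$. Suppose that $f\ge0$, $\|f-\theta_t\mathbf 1\|_\infty\le1$, and $\sigma+\eta_t\le c$ for a sufficiently small $c$. Then the unit step is accepted at $f$, and*
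$$s=\mathbf 1+e^{-f}+\Psi(f,B)+O(\sigma^2+\eta_t),\qquad\Psi(f,B)=-B^\top D^{-1}u-D^{-1}Bu.$$

The term $\Psi$ is linear in $B$, which has mean zero. Its contributions partly cancel across independent draws, while a reused draw lets them accumulate.

### B. Global Convergence

**Theorem 2 (Tracking the Newton Trajectory).** *There is a constant $C_0$ with the following property. Let $\delta\in(0,1)$, let $h,T$ be integers with $1\le h\le T\le L-\log(C_0rL)$, and let*
$$m\ge C_0\,r^2\,hT\log(2n/\delta).$$
*With probability at least $1-\delta$, the first $T$ steps are unit steps, and for all $t\le T$,*
$$\|f^t-\theta_t\mathbf 1\|_\infty\le1,\qquad F(w_t)\le e^{-t}+\tfrac\nu2(t+3)^2.$$

Every period $h>T$, including $h=\infty$, is covered by the case $h=T$. Once the risk is this small, no further accuracy is required of the features.

**Theorem 3 (Convergence from Small Risk).** *Let $Q\ge\max(r,L)$, and suppose that $F(w_t)\le\min\{\nu Q,(\log2)/n\}$. For every draw of any size,*
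$$F(w_{t+1})-F^*\le(1-cQ^{-12})\,(F(w_t)-F^*).$$

We have not optimized the exponent.

**Corollary 4 (Global Convergence).** *Let $T_*=\lfloor L-\log(C_0rL)\rfloor$ and $Q=C(rL+L^2)$ for a suitable $C$. Suppose that $T_*\ge1$ and $n\nu Q\le\log2$, as holds for small $\lambda$. If*
$$m\ge C_0r^2\min(h,L)\,L\log(2n/\delta),$$
*then with probability at least $1-\delta$ we have $F(w_{T_*})\le\nu Q$, and $F(w_t)-F^*\le\epsilon$ for all $\epsilon\in(0,1)$ and $t\ge L+CQ^{12}\log(1/\epsilon)$.*

*Proof.* Apply Theorem 2 with $T=T_*$, using $e^{-T_*}\le eC_0rL\nu$. The risk never increases, so Theorem 3 applies at every later iteration. ∎

**Discussion on the number of features:** The worst-case requirement in [1] is $r^2/\lambda^2$, up to a logarithm. Corollary 4 keeps the factor $r^2$ and replaces $\lambda^{-2}$ by $L$ or $L^2$. The parameters used in [1] correspond to $r=3$ and $L\approx32$.

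### C. Stalling with Reused Features

**Theorem 5 (Stalling).** *For every $\delta\in(0,1)$ there are $n,m_0,c,C$, depending only on $\delta$, with the following property. For every sufficiently small $\lambda$, there is an instance with $\mu=n$ such that, for each $m_0\le m\le cL^2$, one draw satisfies the following with probability at least $1-\delta$.*

*Reuse the draw from $w_0=0$, with any step sizes $\alpha_t\in[0,1]$ that keep $F(w_t)\le F(0)$. Then*
$$F(w_t)\ge\Gamma^{-1}\quad\text{for all }t\le\Gamma^{-1}\lambda^{-1/2},\qquad\text{where }\Gamma=e^{C(\sqrt m+\log L)}.$$

The step sizes may be chosen with full knowledge of the draw.

The proof follows three data points. A persistent error of order $m^{-1/2}$ separates the first two margins, and the term $D^{-1}Bu$ amplifies their difference. A weak coupling to the third point then drives the first margin to nearly $\lambda^{-1/2}$. RFN can bring this margin back only slowly, because lowering it also lowers the second margin.

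### D. Exponential Separation

**Corollary 6.** *Fix $\delta$ and $\varepsilon\in(0,1/2)$, and consider the instance of Theorem 5 for small $\lambda$, so that $L=\log(1/\lambda)$. Each of the following holds with probability at least $1-\delta$, with constants that may depend on $\delta$ and $\varepsilon$.*

1. *If $h=1$ and $m\ge CL$, then $F(w_t)\le CF^*=O(\lambda L^2)$ for some $t\le L$.*
2. *If $h=\infty$ and $m\ge CL^2$, the same conclusion holds.*
3. *If $h=\infty$ and $m_0\le m\le cL^2$, then $F(w_t)\ge\lambda^\varepsilon$ for all $t\le\lambda^{-1/2+\varepsilon}$.*

*Proof.* Here $r=1$. If the mean margin is at most $L/2$, Jensen's inequality gives $F\ge\sqrt\lambda/2$. Otherwise the regularizer is at least $\lambda L^2/16$. Hence $F^*\ge c\lambda L^2$, and Corollary 4 gives the first two claims. The third follows from Theorem 5, since $\Gamma\le\lambda^{-\varepsilon}$ when $c$ is small. ∎

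**Remark 1.** For $\log^2L\le m\le cL^2$, Theorem 2 with $h=T$ of order $\sqrt m$ shows that a reused draw does reach risk $e^{-\Omega(\sqrt m)}$. The plateau of Algorithm 1 on this instance is therefore at height $e^{-\Theta(\sqrt m)}$.

**Remark 2.** Corollary 6 persists when $n\gg m$. Replace every point by $N$ points with the same label and feature values, and multiply $\mu$ by $N$. This preserves $r$ and $\nu$. It also preserves $\Phi$ and the update (3) on margin vectors that are constant on each group.

## IV. Conclusion

For small regularization, RFN needs only polylogarithmically many features in $1/\lambda$. A reused draw needs $\Theta(\log^2(1/\lambda))$ of them in the worst case, and below this threshold redrawing can be exponentially faster.

The lower bound concerns the RFN direction and a constructed feature law that depends on $\lambda$. It does not cover methods that cancel a factor $K$ from the Newton system, as in [15], before approximating. We leave open whether it holds for Fourier features, and whether order $\log(1/\lambda)$ fresh features are necessary.

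## V. Appendix

We use the following form of Freedman's inequality [16].

**Lemma 7.** *Let $S_j$ be a martingale with $S_0=0$. Suppose that, almost surely, its increments are bounded in absolute value by $U$ and their conditional variances sum to at most $V$. Then*
$$\Pr\big(\max_j|S_j|\ge x\big)\le2\exp\Big(-\frac{x^2}{2V+2Ux/3}\Big).$$

### A. Proof of Lemma 1

On the cube $\|f-\theta_t\mathbf 1\|_\infty\le1$, all $u_i$ and $D_i$ lie in $[ce^{-t},Ce^{-t}]$. Hence, in
$$\Psi_i(f,B)=-\sum_j(1+e^{-f_j})B_{ji}-\sum_j\frac{u_j}{D_i}B_{ij},\tag{5}$$
the coefficients are bounded by $C$ and are $C$-Lipschitz in $f$ on the cube. In particular, $\Psi=O(\sigma)$.

Both $\|B\|_\infty$ and $\|B^\top\|_\infty$ are at most $\sigma$, and $A^\top=(I+B)^{-1}$. Thus $A^\top=I-B+O(\sigma^2)$ and $A=I-B^\top+O(\sigma^2)$ in $\|\cdot\|_\infty$. By (4),
$$\|\nu D^{-1}\widehat G^{-1}\|_\infty+\|\nu D^{-1}A^\top G^{-1}f\|_\infty\le C\eta_t.$$
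So (3) gives $s=AD^{-1}A^\top u+O(\eta_t)$, and the expansion follows.

In particular $s\ge0$. Since $\ell''$ decreases on $[0,\infty)$,
$$\Phi(f+s)-\Phi(f)\le-\langle g,s\rangle+\tfrac12\langle s,Ds\rangle+\tfrac\nu2\|s\|_2^2.$$
Moreover,
$$\langle s,Ds\rangle\le(1+C\sigma+C\eta_t)\langle u,s\rangle,\qquad\langle u,s\rangle\ge ce^{-t},\qquad\langle g,s\rangle=\langle u,s\rangle+O(\nu L).$$
As $\nu L\le\eta_te^{-t}$, the change in $\Phi$ is at most $-(\frac12-C\sigma-C\eta_t)\langle g,s\rangle$. The unit step is accepted because $\beta<1/2$. ∎

### B. Proof of Theorem 2

There are $N=\lceil T/h\rceil\le2T/h$ draws. Draw $b$ has errors $B_b,\sigma_b$ and serves the iterations $bh\le t<(b+1)h$, which we call epoch $b$. We first fix a small constant $\rho\in(0,1)$ and then take $C_0$ large.

**Second-order errors.** The number $nB_{ij}$ is an average of $m$ centered copies of $X_{ij}=r[G^{-1}Yz]_i[Yz]_j$. By (4), $|X_{ij}|\le2r^2$. Since $YK_1Y$ commutes with $G\succeq I$,
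$$\mathbb EX_{ij}^2\le r^2[G^{-1}YK_1YG^{-1}]_{ii}\le r^2[K_1]_{ii}\le r^2.$$
Lemma 7 gives $\Pr(\sigma\ge x)\le2n^2e^{-mx^2/(5r^2)}$ for $x\le1$. Integrating this tail yields
$$\mathbb E\exp\big(m\min(\sigma,1)^2/(10r^2)\big)\le3n^2.$$
By independence and Markov's inequality,
$$\sum_{b<N}(h\sigma_b)^2\le\rho^2,\tag{6}$$
except with probability $(3n^2)^N\exp(-m\rho^2/(10r^2h^2))\le\delta/2$.

**First-order errors.** Let $d^t=f^t-\theta_t\mathbf 1$. Put $\bar d^b=d^{bh}$ if $\|d^{bh}\|_\infty\le1$, and $\bar d^b=0$ otherwise. Define
$$M_b=\sum_{t=bh}^{(b+1)h-1}\Psi(\theta_t\mathbf 1+\bar d^b,B_b).$$
The vector $\bar d^b$ is determined before draw $b$. If we reveal the features one at a time, each coordinate of $\sum_bM_b$ becomes a martingale with $Nm$ increments. By (5), each increment is bounded by $Chr^2/m$ and has conditional variance at most $Ch^2r^2/m^2$. Lemma 7 and a union bound give
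$$\max_{b'\le N}\Big\|\sum_{b<b'}M_b\Big\|_\infty\le\rho,\tag{7}$$
except with probability $2n\exp(-c\rho^2m/(r^2hT))\le\delta/2$.

**Induction.** Assume (6) and (7). The bound on $T$ gives $\sum_{j<T}\eta_j\le1/C_0$. Let $t\le T$, and suppose that $\|d^j\|_\infty\le1$ for all $j<t$. These iterates have nonnegative margins, so Lemma 1 applies to them. For $j<t$ in epoch $b$,
$$d^{j+1}-d^j=\Psi(f^j,B_b)+O(\sigma_b^2+\chi_j),\qquad\chi_j=e^{-j}\|d^j\|_\infty+\eta_j.$$

Let $\Sigma_b$ be the sum of $\chi_j$ over the iterations $j<t$ of epoch $b$. For these iterations, $\|d^j-\bar d^b\|_\infty\le C(h\sigma_b+\Sigma_b)$. By the Lipschitz bound for (5), the sum of $\Psi(f^j,B_b)$ over a completed epoch differs from $M_b$ by at most $Ch\sigma_b(h\sigma_b+\Sigma_b)$. Over an unfinished epoch, this sum is $O(h\sigma_b)=O(\rho)$.

Summing over epochs and using (6) and (7),
$$\|d^t\|_\infty\le C(\rho+C_0^{-1})+C\sum_{j<t}e^{-j}\|d^j\|_\infty.$$
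The same inequality holds at earlier times. The discrete Grönwall inequality gives $\|d^t\|_\infty\le C(\rho+C_0^{-1})\le1$, which closes the induction.

Finally, $t\le f^t_i\le t+3$ and $G^{-1}\preceq I$ give the risk bound. ∎

### C. Proof of Theorem 3

Write $f=f^t$, and let $f^*$ be the optimal margins. Put $E=\Phi(f)-F^*$, $\Lambda=D+\nu I$ and $\|\xi\|_S^2=\langle\xi,S\xi\rangle$. Since $nF\le\log2$, both $f$ and $f^*$ are nonnegative. Hence $u_i\le2D_i$ and $e^{-f_i}\le4D_i$. The averages of $D_i$, $u_i$ and $u_i^*$ are at most $\nu Q$.

**Size of the direction.** We have $A-I=(G-\widehat G)\widehat G^{-1}$ and $A^{-1}-I=(\widehat G-G)G^{-1}$. By (4), $\|(A^{\pm1}-I)\xi\|_\infty\le2r\|\xi\|_2$. Also $\nu\|\xi\|_2^2\le\|\xi\|_\Lambda^2\le2\nu Q\|\xi\|_\infty^2$. Therefore
$$\|A^{\pm1}\xi\|_\Lambda\le CQ^{3/2}\|\xi\|_\Lambda.$$
By duality, the transposes satisfy the same bound in $\|\cdot\|_{\Lambda^{-1}}$.

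Let $M=D+\nu\widehat G^{-1}$, so that $\Lambda/(2Q)\preceq M\preceq\Lambda$. Put $v=M^{-1}A^\top g$ and $\Delta=\langle g,s\rangle=\|v\|_M^2$. Since $s=Av$,
$$cQ^{-3}\|g\|_{\Lambda^{-1}}^2\le\Delta\le CQ^4\|g\|_{\Lambda^{-1}}^2,\qquad\|s\|_\Lambda^2\le CQ^4\Delta.\tag{8}$$
Furthermore, $\|g\|_{\Lambda^{-1}}^2\le2\langle u,D^{-1}u\rangle+2\nu\|G^{-1}f\|_2^2\le4\nu Q$. Thus $\|v\|_\Lambda^2\le2Q\Delta\le C\nu Q^6$.

**Step size.** The identity $\widehat GMv=Gg$ can be written as
$$\Lambda v=u-\nu f+(G-I)u-(\widehat G-I)Dv.$$
By (4) and $\|Dv\|_1\le\sqrt{\nu Q}\,\|v\|_\Lambda$, the last two terms are $O(\nu Q^5)$. Also $\|s-v\|_\infty\le2r\|v\|_2\le CQ^4$. Hence $s_i\ge-f_i-CQ^5$.

For $0\le\alpha\le cQ^{-5}$, it follows that $f_i+\alpha s_i\ge\min(f_i,L)-1$, and so $\ell''(f_i+\alpha s_i)\le C(D_i+\nu)$. Taylor's theorem and (8) give
$$\Phi(f+\alpha s)\le\Phi(f)-\alpha(1-C\alpha Q^4)\Delta.$$
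Backtracking therefore returns $\alpha_t\ge cQ^{-5}$.

**Gradient domination.** Optimality gives $\nu f^*=Gu^*$, so $f_i^*\le u_i^*/\nu+rQ$. Since $f_i^*\ge L$ implies $u_i^*\le\nu$, we get $f_i^*\le2Q^2$.

Put $\xi=f-f^*$ and $\mathcal B_i=\ell(f_i)-\ell(f_i^*)-\ell'(f_i^*)\xi_i$. Then
$$E=\langle\mathbf 1,\mathcal B\rangle+\tfrac\nu2\langle\xi,G^{-1}\xi\rangle.$$
The inequality $|\ell'''|\le\ell''$ gives $\mathcal B_i\ge cD_i\min(\xi_i^2,1)$. If $f_i\le L$, then $|\xi_i|\le2Q^2$ and $D_i\xi_i^2\le CQ^4\mathcal B_i$. Otherwise $D_i\le\nu$. Consequently $\|\xi\|_\Lambda^2\le CQ^4E$.

Convexity gives $E\le\|g\|_{\Lambda^{-1}}\|\xi\|_\Lambda$, so $\|g\|_{\Lambda^{-1}}^2\ge cQ^{-4}E$. By (8), the risk decreases by at least $\beta\alpha_t\Delta\ge cQ^{-12}E$. ∎

### D. Proof of Theorem 5

Take $J\ge400$ triples of points, with $n=\mu=3J$ and all labels equal to $1$. For each triple, with coordinate vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$, consider the seven vectors
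$$\mathbf e_1-\mathbf e_2,\quad\mathbf e_1+\mathbf e_2,\quad\mathbf e_3-\sqrt\lambda\,\mathbf e_1,\quad\mathbf e_3+\sqrt\lambda\,\mathbf e_1,\quad\mathbf e_2,\quad\sqrt{1-2\lambda}\,\mathbf e_1,\quad\mathbf e_3.$$
Their outer products sum to $3I$ on the triple. Let $z$ be uniform on all $7J$ vectors. Then $K=k_0I$ with $k_0=n+3/(7J)$.

The matrix $W=\widehat K/k_0$ is block diagonal, and the entries of $W-I$ are at most $1/n<10^{-3}$ in absolute value. Put $\tilde\lambda=\lambda n/k_0\in[\lambda/2,\lambda]$ and $v=Ws$. The update (3) becomes
$$(WD+\tilde\lambda I)v=u-\tilde\lambda f,\qquad f^{t+1}=f^t+\alpha_tW^{-1}v^t.\tag{9}$$

Within a triple, $W_{23}=0$. Write $a=-W_{12}$ and $b=-W_{13}$. For $\kappa>0$, call the triple *$\kappa$-bad* if
$$a\ge\kappa,\qquad\kappa\sqrt\lambda\le b\le\sqrt\lambda,\qquad W_{22}-W_{11}\ge3a.$$

**Lemma 8.** *There are $c_0,C$, depending only on $n$, with the following property. Suppose that some triple is $\kappa$-bad and that $\Theta:=1/\kappa+\log L\le c_0L$. For all step sizes in $[0,1]$ that keep $F(w_t)\le F(0)$, we have $F(w_t)\ge e^{-C\Theta}$ whenever $t\le e^{-C\Theta}\lambda^{-1/2}$.*

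It remains to find a bad triple. If the seven vectors of a triple are drawn $N_1,\dots,N_7$ times, then
$$a=\frac{N_1-N_2}{mk_0},\qquad b=\sqrt\lambda\,\frac{N_3-N_4}{mk_0},\qquad W_{22}-W_{11}\ge\frac{N_5-N_6-\lambda m}{mk_0}.$$
Across all triples, the $3J$ count differences are centered and uncorrelated, and their law does not depend on $\lambda$. After division by $\sqrt{2m/(7J)}$, they converge jointly to independent standard normals.

For three such normals, the event $\{Z_1>1,\ Z_2>1,\ Z_3>4Z_1\}$ has positive probability. Choose $J$ so that, in the limit, it occurs in some triple with probability greater than $1-\delta/2$. For $m\ge m_0$, the corresponding event for the counts has probability at least $1-\delta$. Since $\lambda m\le1\le N_1-N_2$, that triple is $\kappa$-bad with $\kappa=c(n)/\sqrt m$. Lemma 8 now gives the theorem. ∎

### E. Proof of Lemma 8

We restrict (9) to the bad triple, and constants now depend only on $n$. Taking $c_0$ small makes $L$ large and ensures $a\ge1/L$. Note that $\Theta\ge1000$.

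The block $W$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence $W^{-1}\ge0$ entrywise. Also $\|W^{-1}-I\|_\infty\le0.004$.

The condition $F\le\log2$ implies, at every iteration,
$$-C\le f_i\le C\lambda^{-1/2},\qquad ce^{-f_i}\le D_i\le u_i\le e^{-f_i}.\tag{10}$$
Put $q=Dv$. Then $(W+\tilde\lambda D^{-1})q=u-\tilde\lambda f$, and diagonal dominance gives $\|q\|_\infty\le2$. By (9), $\|v\|_\infty\le C/\lambda$. In particular,
$$f_i\ge10L\quad\Longrightarrow\quad u_i+|q_i|\le\lambda^8.\tag{11}$$
The three rows of (9) are
$$(W_{11}D_1+\tilde\lambda)v_1=u_1-\tilde\lambda f_1+aq_2+bq_3,\tag{12}$$
$$(W_{22}D_2+\tilde\lambda)v_2=u_2-\tilde\lambda f_2+aq_1,\tag{13}$$
$$(W_{33}D_3+\tilde\lambda)v_3=u_3-\tilde\lambda f_3+bq_1.\tag{14}$$

We track $\psi=W_{22}f_2-af_1$, which starts at zero and has increments $\alpha_tv_2$. We will show that $\psi$ becomes very negative and then recovers by at most a constant per iteration.

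Call $\tau_t=\sum_{j<t}\alpha_j$ the *time*, and call iteration $t$ *early* if $\tau_t\le30\Theta$.

**The third point.** If $f_3\le L/4$, then $D_3\ge c\lambda^{1/4}$ and the right side of (14) is $u_3+O(\sqrt\lambda)$. Hence $0<v_3\le C$ and $q_3\ge u_3/2$.

The quantity $W_{33}f_3-bf_1$ has increments $\alpha_tv_3$, and $|bf_1|\le C$ by (10). By induction, $f_3\le C(1+\tau_t)\le L/4$ at all early iterations. So for some $C_1$, every early iteration satisfies
$$nF\ge u_3\ge e^{-C_1\Theta},\qquad0<v_3\le C,\qquad bq_3\ge4\lambda R,\tag{15}$$
where $R=\kappa e^{-C_1\Theta}\lambda^{-1/2}/8$. For small $c_0$, we have $R\ge\lambda^{-0.4}$.

If all iterations are early, the lemma follows. Assume otherwise. We show that the early iterations in Stages 1–3 take total time at most $20\Theta+6$, so all three stages end while (15) holds.

**Stage 1: until $f_1>L/4$.** Let $\Delta=f_1-f_2$. We prove by induction that $\Delta\ge-1$ and $f_1,f_2\ge\tau_t/2$.

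Under these bounds, $D_1,D_2\ge c\lambda^{1/4}$. Equations (12) and (13) read
$$W_{11}q_1-aq_2=u_1+O(\sqrt\lambda),\qquad W_{22}q_2-aq_1=u_2+O(\sqrt\lambda).$$
Put $\varrho=u_2/u_1\ge\max(e^{-1},e^\Delta/2)$. Solving gives $v_i=\pi_i(1+e^{-f_i})+O(\lambda^{1/4})$ for $i=1,2$, where
$$\pi_1=\frac{W_{22}+a\varrho}{W_{11}W_{22}-a^2},\qquad\pi_2=\frac{W_{11}+a/\varrho}{W_{11}W_{22}-a^2}.$$
Here $\pi_2\in[0.99,1.01]$. Since $W_{22}-W_{11}\ge3a\ge a/\varrho$, we also have $\pi_1-\pi_2\ge0.49ae^\Delta$. Thus $v_1,v_2\ge0.98$ and $v_2\le3$. As $W^{-1}\ge0$, we get $s_1,s_2\ge1/2$ and $s_3\ge0$.

Subtracting the first two rows of $Ws=v$ gives
$$(W_{11}+a)(s_1-s_2)=v_1-v_2+(W_{22}-W_{11})s_2+bs_3\ge v_1-v_2.$$
Moreover,
$$v_1-v_2=(\pi_1-\pi_2)(1+e^{-f_1})-\pi_2e^{-f_2}(1-e^{-\Delta})+O(\lambda^{1/4}).$$
Therefore
$$s_1-s_2\ge\tfrac13ae^\Delta-1.1\,e^{-\tau_t/2}\min\{\max(\Delta,0),1\}.\tag{16}$$
If $\Delta\le0$, it does not decrease. If $\Delta>0$, its next value is at least $-0.1$. This completes the induction.

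Once $\tau_t\ge4\log L$, (16) gives $s_1-s_2\ge ae^\Delta/4$. From then on, the iterations starting with $\Delta\in[j,j+1)$ take time at most $1+4e^{-j}/a$. Those with $\Delta\ge2\log L$ take time at most $2$, because $\Delta\le L/4$ and its speed is at least $L/4$. Summing over $-1\le j\le2\log L$, the stage takes time at most
$$6\log L+5+18/a\le20\Theta.$$
At its end $\psi\le60\Theta\le L/100$, so $f_2=(\psi+af_1)/W_{22}\le f_1/2$.

**Stage 2: until $f_1>R$.** This stage may be empty. We show that $f_1>L/4$ and $f_2\le f_1/2$ persist.

Put $m_i=W_{ii}+\tilde\lambda/D_i\ge0.999$. By (12), (13) and (15),
$$(m_1m_2-a^2)q_1=m_2(u_1-\tilde\lambda f_1+bq_3)+a(u_2-\tilde\lambda f_2)>0.$$
So (13) gives $v_2\ge-f_1/2$ and $q_2\ge(u_2-\tilde\lambda f_2)/m_2\ge-\lambda R$. There are two cases.

- If $f_1\le L$, then $D_2\ge c\sqrt\lambda$ and $q_2\ge u_2/2\ge ce^{-f_1/2}$. The coefficient of $v_1$ in (12) is at most $3e^{-f_1}$. Hence $v_1\ge cae^{f_1/2}\ge L$.
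- If $f_1>L$, that coefficient is at most $2.01\lambda$, and the right side of (12) is at least $2.9\lambda R$. Hence $v_1\ge R$.

In both cases $v_1\ge\max(f_1,L)$. By (10) and (13),
$$-v_1/2\le v_2\le C+Cv_1D_1/D_2\le C+C\lambda^{1/8}v_1\le v_1/10.$$
Thus $\|v\|_\infty=v_1$, which gives $s_1\ge0.99v_1$ and $s_2\le0.11v_1$. Both invariants persist.

The two lower bounds on $v_1$ show that the stage takes time at most $4$. Let $P>R$ be the value of $f_1$ at its end. Summing the upper bound on $v_2$ gives
$$\psi\le L/100+C+C\lambda^{1/8}P\le aP/100.$$

**Stage 3: until $\psi\le-aP/100$.** Consider the iterations of this stage that start less than $0.1$ time units after its beginning. We show inductively that $f_1\ge P/2$ and $\psi\le aP/100$.

These bounds and $\psi>-aP/100$ give $0.48aP\le f_2\le f_1$. So (11) applies to both coordinates. Then (12) and (13) give
$$v_1\ge-f_1-1,\qquad|v_2+f_2|\le1.$$
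In particular $v_2\le-0.4aP$, so $\psi$ does not increase. Every entry of $v$ is at least $-f_1-1$, and $W^{-1}\ge0$, so $s_1\ge-2f_1$. At the iterations under consideration, it follows that $f_1\ge P\prod_j(1-2\alpha_j)\ge0.8P$, where the product runs over the earlier steps of the stage. This closes the induction.

Since $\psi$ falls at speed at least $0.4aP$, the stage ends no later than the first iteration at which its elapsed time reaches $0.1$. It takes time at most $1.1$.

**Stage 4: slow recovery.** At any iteration with $\psi\le-aP/200$, early or not, (10) gives
$$af_1=W_{22}f_2-\psi\ge aP/200-C\ge aP/400.$$
Hence $|q_1|\le\lambda^8$ by (11). Then (10) and (13) give $v_2\le C$, so $\psi$ increases by at most $C$ in that iteration.

Stage 3 ends with $\psi\le-aP/100$. The inequality $\psi\le-aP/200$ therefore persists for at least
$$caP\ge c\kappa R\ge e^{-C\Theta}\lambda^{-1/2}$$
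further iterations. Throughout them,
$$F\ge\frac{\tilde\lambda f_1^2}{2n}\ge c\lambda R^2\ge e^{-C\Theta}.$$
All preceding iterations are covered by (15). ∎
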